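# Extremal Proofs for Compact LP Relaxations of Allocation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restricted versions of makespan minimization and of the Santa Claus problem, in which each job has a single size and a set of allowed machines. Jansen and Rohwedder proved that these problems have LP relaxations with $O(n^3)$ variables and constraints whose integrality gaps are at most $11/6$ and $4$, respectively. Their proof runs a local search, shows that it terminates, and constructs a dual solution from a state in which it is stuck.

We give short proofs of both bounds that need neither local search nor LP duality. For the makespan, we delete job–machine edges from a minimal counterexample so that many jobs are forced onto one machine each, and we show that one more job can always be forced. For the Santa Claus problem, we enlarge an obstruction by one machine, in the spirit of Haxell. The bounds themselves are not new, and they remain non-constructive.

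**Keywords and phrases.** Integrality gap, restricted assignment, Santa Claus, compact linear programs, extremal arguments

## 1 Introduction

An instance consists of machines $\mathcal M$ and jobs $\mathcal J$. Job $j$ has a size $p_j>0$ and a nonempty set $\Gamma(j)\subseteq\mathcal M$ of allowed machines. An *allocation* places each job on an allowed machine, and the *load* of a machine is the total size of its jobs. The Makespan objective asks for a small maximum load, and the Max-min objective for a large minimum load.

Much of the progress on both problems rests on the configuration LP of Bansal and Sviridenko [3]. Asadpour, Feige, and Saberi [1] bounded its integrality gap for Max-min by $4$. For Makespan, Svensson [15] broke the factor $2$ of Lenstra, Shmoys, and Tardos [14] with a bound of $33/17$, which Jansen and Rohwedder [10] lowered to $11/6$. In [12] the same two authors showed that the bounds $11/6$ and $4$ already hold for relaxations of polynomial size. That theorem is the subject of this paper.

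The proof in [12] maintains an allocation and a list of pending moves, together with rules that say which machines repel or attract which jobs. A lexicographic potential shows that this process ends. If it gets stuck, a case analysis turns the list into a dual solution, and a further argument about the history of the list shows that the dual is unbounded. To our knowledge, all earlier proofs of a gap below $2$ for Makespan with arbitrary sizes and restrictions follow this pattern.

Our Makespan proof does not follow a changing allocation. Instead, it looks at all good allocations of all jobs but one. We forbid job–machine pairs, taking care that some such allocation survives, and we call a job *pinned* if all survivors put it on the same machine. A pinned job cannot fit on any other machine still open to it, and this holds by definition. In a local search, the same property has to be restored by performing moves and discarding later work. What remains is a short exchange lemma and a single step that pins one more job. The Max-min proof also consists of a single step.

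**Notation.** We put $n=|\mathcal J|+|\mathcal M|$, and $w(X)=\sum_{j\in X}w_j$ for $w\in\mathbb R^{\mathcal J}$ and $X\subseteq\mathcal J$. As in [12], the symbol $\le(\ge)$ means $\le$ for Makespan and $\ge$ for Max-min, and $\ge(\le)$ means the reverse.

### 1.1 Linear programming relaxations

Fix a target $T>0$ and an integer $r\ge2$. A job is *big* if $p_j>T/r$ and *small* otherwise. A *configuration* is a vector $\chi\in[0,1]^{\mathcal J}$ with $p^\top\chi\le(\ge)\,T$ and $\chi_j\in\{0,1\}$ for all big jobs $j$. It *contains* $j$ if $\chi_j>0$.

**Definition 1** ($\mathrm{LP}_r$, [12])**.** A solution of $\mathrm{LP}_r$ for $T$ consists of vectors $x_i=(x_{i,j})_{j\in\mathcal J}$, one for each machine $i$, such that

- each $x_i$ is a convex combination of configurations,
- $x_{i,j}=0$ whenever $i\notin\Gamma(j)$, and
- $\sum_{i\in\mathcal M}x_{i,j}\ge(\le)\,1$ for each job $j$.

A configuration with a positive coefficient in the combination for $x_i$ is *used by* $i$. It contains only jobs that are allowed on $i$. Any allocation whose loads are all $\le(\ge)\,T$ is a solution. The *integrality gap* is the supremum of $\mathrm{OPT}/T$ (Makespan) or $T/\mathrm{OPT}$ (Max-min) over all instances and feasible $T$. Requiring every component of a configuration to be integral gives the configuration LP, so upper bounds for $\mathrm{LP}_r$ carry over to it.

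### 1.2 Other related work

For Max-min, the gap of the stronger configuration LP is by now known to be below $4$. Refined analyses of the local search appear in [13, 5]. Topological methods give $3.534$ (Haxell and Szabó [9], who also derive the bound $4$ in this way) and $3.4$ (Boehmer and Huang [4]). Davies, Rothvoss, and Zhang [6] obtain a polynomial-time constant-factor approximation relative to a compact LP. For Makespan, a layered version of the local search achieves $11/6+\epsilon$ in quasi-polynomial time [11].

### 1.3 Our contribution

We reprove the following results of [12].

**Theorem 2.** *For every fixed $r\ge2$ there is a linear program with $O(n^{r+1})$ (Makespan) or $O(n^{r+2})$ (Max-min) variables and constraints that is feasible exactly when $\mathrm{LP}_r$ is.*

**Theorem 3** (Makespan)**.** *If $\mathrm{LP}_2$ is feasible for $T$, then some allocation has all loads at most $11T/6$. The integrality gap of $\mathrm{LP}_2$ is at least $5/3$.*

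**Theorem 4** (Max-min)**.** *If $\mathrm{LP}_4$ is feasible for $T$, then some allocation has all loads at least $T/4$. The integrality gap of $\mathrm{LP}_4$ is at least $5/2$.*

**Corollary 5.** *Makespan and Max-min have relaxations with $O(n^3)$ variables and constraints and integrality gaps at most $11/6$ and $4$, respectively. Their optimal values can be estimated within these factors in polynomial time.*

The new material is Section 4, which proves the two upper bounds and depends only on Definition 1. Sections 2 and 3 repeat the constructions of [12] in condensed form, so that the paper is self-contained.

Several ingredients of Section 4 come from earlier work.

- The job weights are the dual values of [12].
- In the Makespan proof, we offset a machine of weight $5/6$ against one of weight $7/6$, and we handle big jobs by increasing size. Both ideas have counterparts in [10, 12]. Our contribution is the edge-deletion argument that replaces the search. In it, the two offsetting machines appear in the same step.
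- The Max-min proof is closer to known arguments. Minimal bundles and the estimate in Lemma 6 go back to [1]. Choosing a matching that conflicts as little as possible with a new bundle is Haxell's idea [7, 8]. We set aside one blocking bundle at a time, so that no alternating tree has to be recorded.

## 2 Compact linear program

**Proof of Theorem 2.** It suffices to use configurations with at most $q$ big jobs, where $q=r-1$ for Makespan and $q=r$ for Max-min. Indeed, $r$ big jobs have total size above $T$. For Makespan they do not fit in a configuration. For Max-min, any further big job can be dropped from a configuration, which only decreases $x$.

We apply the standard description of the convex hull of a union of polytopes [2]. For each machine $i$ and each set $B$ of at most $q$ big jobs, introduce variables $a_{i,B}\ge0$ and $y^{i,B}\in\mathbb R^{\mathcal J}$ subject to

$$
p^\top y^{i,B}\le(\ge)\,T a_{i,B},\qquad
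\begin{cases}
y^{i,B}_j=a_{i,B} & \text{for } j\in B,\\
y^{i,B}_j=0 & \text{for big } j\notin B,\\
0\le y^{i,B}_j\le a_{i,B} & \text{for small } j.
\end{cases}
$$

These constraints say that $y^{i,B}=0$ if $a_{i,B}=0$, and that otherwise $y^{i,B}/a_{i,B}$ is a configuration whose set of big jobs is $B$. For fixed $B$, such configurations form a convex set. We may therefore replace the first condition of Definition 1 by the constraints above together with $\sum_B a_{i,B}=1$ and $x_i=\sum_B y^{i,B}$. The resulting program has $O(n^{q+2})$ variables and constraints. ∎

**Proof of Corollary 5, given Theorems 3 and 4.** For Makespan, take $r=2$.

For Max-min, take $r=4$ and change the size of every big job to $T$. The set of big jobs stays the same, and one big job now fills a configuration. The construction above therefore works with $q=1$ and has size $O(n^3)$. A load that was at least $T$ remains at least $T$, so we still have a relaxation. A load is at least $T/4$ after the change exactly if it was before, so Theorem 4 for the new instance gives the required allocation for the old one.

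For the estimate, scale the sizes to integers. Binary search finds two consecutive integers such that the program is feasible for one and infeasible for the other. Here $T=0$ counts as infeasible for Makespan and as feasible for Max-min. For the feasible value $T$ we obtain $T\le\mathrm{OPT}\le11T/6$ or $T/4\le\mathrm{OPT}\le T$, respectively. ∎

## 3 Lower bounds

Both instances have $2k$ machines, grouped into $k\ge4$ pairs. Each pair has some *private* jobs, which are allowed only on its two machines. All other jobs have size $1$ and are allowed everywhere.

**Makespan.** Give each pair six private jobs of size $1/3$, and add one job of size $1$. The machine that receives this job either takes two private jobs or leaves at least five to its partner. Hence $\mathrm{OPT}\ge5/3$.

For $T=2k/(2k-1)$, the private jobs are small in $\mathrm{LP}_2$. Let each machine use the job of size $1$ alone with coefficient $1/(2k)$. With the remaining coefficient $1/T$, let it use the configuration that has value $T/2$ on its six private jobs. Every job is covered exactly once, so the gap is at least $5/(3T)$, which tends to $5/3$.

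**Max-min.** Give each pair five private jobs of size $1/5$, and add $k-1$ jobs of size $1$. Some pair receives no job of size $1$, so $\mathrm{OPT}\le2/5$.

For $T=k/(k+1)$, the private jobs are small in $\mathrm{LP}_4$. Let each machine use each job of size $1$ alone with coefficient $1/(2k)$. With the remaining coefficient $1/(2T)$, let it use the configuration that has value $T$ on its five private jobs. Every job is covered exactly once, so the gap is at least $5T/2$, which tends to $5/2$.

## 4 Proof of integrality gap

Scale the sizes so that $T=1$, and fix a solution $x$ of the relaxation. We treat Max-min first, because its proof is the shorter one.

### 4.1 Analysis (Max-min)

Here a job is big if $p_j>1/4$. Give big jobs the *weight* $z_j=3/4$ and small jobs the weight $z_j=p_j$. A *bundle* for machine $i$ is an inclusion-minimal set of jobs that are allowed on $i$ and have total size at least $1/4$.

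**Lemma 6.** *If two bundles $X$ and $Y$, possibly for different machines, share a job, then $z(X\cup Y)\le3/4$.*

**Proof.** Let $j\in X\cap Y$. By minimality, a bundle that contains a big job contains nothing else. So if $j$ is big, then $X=Y=\{j\}$. Otherwise all jobs in $X\cup Y$ are small, and each of $X\setminus\{j\}$, $Y\setminus\{j\}$, and $\{j\}$ has size at most $1/4$. ∎

A set of machines can be *served without* $R\subseteq\mathcal J$ if its members have pairwise disjoint bundles in $\mathcal J\setminus R$.

**Proof of the upper bound in Theorem 4.** It suffices to serve $\mathcal M$, since leftover jobs can go to any allowed machine. Suppose this is impossible. Call a pair $(A,R)$ with $A\subseteq\mathcal M$ and $R\subseteq\mathcal J$ an *obstruction* if

- **(O1)** $\mathcal M\setminus A$ can be served without $R$,
- **(O2)** for no $i\in A$ can $(\mathcal M\setminus A)\cup\{i\}$ be served without $R$, and
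- **(O3)** $z(R)<\frac34|A|$.

We obtain an obstruction by taking $R=\emptyset$ and letting $\mathcal M\setminus A$ be a maximal set that can be served. Choose an obstruction with $|A|$ maximum.

*Step 1: some machine in $A$ has a bundle outside $R$.* We have
$$\sum_{i\in A}\sum_{j\in R}z_jx_{i,j}\le z(R)<\tfrac34|A|.$$
Hence some $i\in A$ uses a configuration $\chi$ with $\sum_{j\in R}z_j\chi_j<3/4$. If $\chi$ contains a big job $j$, then $\chi_j=1$, and so $j\notin R$. Otherwise $\chi$ contains only small jobs, and $\sum_{j\notin R}p_j\chi_j>1/4$. In both cases $i$ has a bundle $X$ disjoint from $R$.

*Step 2: enlarge the obstruction.* Serve $\mathcal M\setminus A$ without $R$ by bundles $(Y_h)_{h\notin A}$ that use as few jobs of $X$ as possible. Let $X_0$ be the set of unused jobs of $X$. By (O2), some bundle $Y_k$ meets $X$. Put
$$A'=A\cup\{k\},\qquad R'=R\cup Y_k\cup X_0 .$$
The bundles other than $Y_k$ show that $(A',R')$ satisfies (O1). Lemma 6 gives (O3).

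For (O2), suppose that $(\mathcal M\setminus A')\cup\{h\}$ can be served without $R'$ for some $h\in A'$. If $h\in A$, we add $Y_k$ and contradict (O2) for $(A,R)$. If $h=k$, we have served $\mathcal M\setminus A$ without $R$ while avoiding both $X_0$ and the nonempty set $X\cap Y_k$. This uses fewer jobs of $X$, contrary to our choice.

Thus $(A',R')$ is an obstruction with $|A'|>|A|$, a contradiction. ∎

### 4.2 Analysis (Makespan)

Now a job is big if $p_j>1/2$. Every job occurs in some configuration, and big jobs occur integrally, so $p_j\le1$ for all $j$. Give each job the *weight* $z_j=\min\{p_j,5/6\}$. Every set $X$ of jobs satisfies

$$
p(X)>\tfrac56\ \Longrightarrow\ z(X)\ge\tfrac56,
\qquad\qquad
p(X)>\tfrac43\ \Longrightarrow\ z(X)\ge\tfrac76. \tag{1}
$$

Indeed, if $X$ has no job larger than $5/6$, then $z(X)=p(X)$. If it has exactly one, then $z(X)\ge\max\{5/6,\ p(X)-1/6\}$. If it has more, then $z(X)\ge5/3$.

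The next lemma resembles the exchange axiom of a matroid: a configuration that outweighs a set has a job that can be added to that set.

**Lemma 7.** *Let $\chi$ be a configuration and $X$ a set of jobs with $z^\top\chi>z(X)$. Then $\chi$ contains a job $j\notin X$ such that $p(X)+p_j\le11/6$, and $j$ is small or strictly larger than every job in $X$.*

**Proof.** Since $z(X)<z^\top\chi\le1$, we have $p(X)\le4/3$ by (1). So any small job of $\chi$ outside $X$ will do.

Suppose there is none. Then the small jobs contribute no more to $z^\top\chi$ than to $z(X)$. Hence $\chi$ contains a big job $j$, necessarily only one, and $z_j$ exceeds the total weight of the big jobs in $X$. It follows that every job in $X$ is smaller than $j$ and smaller than $5/6$. In particular $j\notin X$, and
$$p(X)=z(X)<z^\top\chi\le z_j+(1-p_j)\le\tfrac{11}{6}-p_j. \qquad ∎$$

**Pinned jobs.** Suppose that the upper bound in Theorem 3 fails. Removing jobs keeps $\mathrm{LP}_2$ feasible, so we may take a counterexample with as few jobs as possible. Fix any job $j_0$. A *schedule* is an allocation of $\mathcal J\setminus\{j_0\}$ with all loads at most $11/6$. By minimality, a schedule exists.

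Let $E=\{(j,i): i\in\Gamma(j)\}$ be the set of *edges*. For $H\subseteq E$, an *$H$-schedule* is a schedule that uses only edges of $H$. We call $H$ *viable* if an $H$-schedule exists. For viable $H$, define
$$
P_i(H)=\{j:\text{every $H$-schedule puts $j$ on $i$}\},\qquad
P(H)=\{j_0\}\cup\bigcup_{i\in\mathcal M}P_i(H).
$$
The jobs in $P(H)$ are *pinned*. The sets $P_i(H)$ are disjoint and do not contain $j_0$. They can only grow when we pass to a viable subset of $H$.

**Fact 8.** *If $j\in P(H)\setminus P_i(H)$ and $(j,i)\in H$, then every $H$-schedule has load greater than $11/6-p_j$ on $i$.*

**Proof.** Otherwise we could put $j$ on $i$. For $j=j_0$, this allocates all jobs of the counterexample. For $j\ne j_0$, it gives an $H$-schedule in which $j$ has left the machine to which it is pinned. ∎

Machine $i$ is *closed* in $H$ if every edge $(j,i)\in H$ has $j\in P_i(H)$. Its load is then $p(P_i(H))$ in every $H$-schedule, and it remains closed in every viable subset of $H$. We can *close* any machine by deleting edges at it for as long as viability permits, because an edge that cannot be deleted is used by every remaining schedule.

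**Proof of the upper bound in Theorem 3.** Consider pairs $(H,A)$, with $H$ viable and $A\subseteq\mathcal M$, that have the following two properties.

- **(I1)** The machines in $A$ are closed, and $\sum_{i\in A}z(P_i(H))\ge|A|$.
- **(I2)** If $(j,i)\in E\setminus H$ and $i\notin A$, then $j$ is big and $P_i(H)$ contains a job at least as large as $j$.

The pair $(E,\emptyset)$ is one of them. Choose one with $|P(H)|$ maximum, and write $P=P(H)$ and $P_i=P_i(H)$.

*Step 1: some machine outside $A$ always carries an unpinned job.* Since $j_0$ lies in $P$ but in no $P_i$,
$$\sum_{i\in\mathcal M}\sum_{j\in P}z_jx_{i,j}\ \ge\ z(P)\ >\ \sum_{i\in\mathcal M}z(P_i).$$
Each machine contributes at most $1$ to the left side. By (I1), some machine $i\notin A$ therefore contributes more than $z(P_i)$. So $i$ uses a configuration $\chi$ with $\sum_{j\in P}z_j\chi_j>z(P_i)$.

Set the components of $\chi$ outside $P$ to zero, and apply Lemma 7 with $X=P_i$. We obtain a job $j\in P\setminus P_i$ that is allowed on $i$ and satisfies $p(P_i)+p_j\le11/6$. This job is small or larger than every job in $P_i$, so $(j,i)\in H$ by (I2). Fact 8 now shows that

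$$\text{every $H$-schedule has load greater than }\max\{p(P_i),\,5/6\}\text{ on } i. \tag{2}$$

In particular, every $H$-schedule puts a job outside $P$ on $i$.

*Step 2: pin one more job.* List the edges $(k,i)\in H$ with $k\notin P$, first those of big jobs by nondecreasing size, and then those of small jobs. By Step 1, deleting all of them would destroy viability. Delete them in order, and stop just before the first edge $(k,i)$ whose deletion would do so. The resulting set $H'$ is viable, and $k\in P_i(H')\setminus P$.

**Case 1: $k$ is big.** Every newly deleted edge belongs to a big job that is no larger than $k$. Hence $(H',A)$ satisfies (I1) and (I2).

**Case 2: $k$ is small.** Since $k\notin P$, some $H$-schedule puts $k$ on a machine $i'\ne i$. This machine is not closed in $H$, so $i'\notin A$. The edge $(k,i')$ is still in $H'$. By Fact 8, every $H'$-schedule has load greater than $11/6-1/2=4/3$ on $i'$.

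Starting from $H'$, close $i$ and then $i'$, and call the result $H''$. We have $p(P_i(H''))>5/6$ by (2), and $p(P_{i'}(H''))>4/3$. Thus (1) gives
$$z(P_i(H''))+z(P_{i'}(H''))\ \ge\ \tfrac56+\tfrac76\ =\ 2 .$$
So $(H'',A\cup\{i,i'\})$ satisfies (I1). It also satisfies (I2), because all newly deleted edges are at $i$ or $i'$.

In both cases we have a pair that satisfies (I1) and (I2) and pins all of $P\cup\{k\}$. This contradicts the choice of $(H,A)$. ∎

## References

[1] Arash Asadpour, Uriel Feige, and Amin Saberi. Santa Claus meets hypergraph matchings. *ACM Trans. Algorithms*, 8(3):24:1–24:9, 2012.

[2] Egon Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

[3] Nikhil Bansal and Maxim Sviridenko. The Santa Claus problem. In *STOC 2006*, pages 31–40.

[4] Kimon Boehmer and Chien-Chung Huang. Integrality gap of 3.4 for Santa Claus: A topology-based analysis. arXiv:2611.15392, 2026.

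[5] Siu-Wing Cheng and Yuchen Mao. Restricted max-min allocation: Approximation and integrality gap. arXiv:1905.06084, 2019.

[6] Sami Davies, Thomas Rothvoss, and Yihao Zhang. A tale of Santa Claus, hypergraphs and matroids. In *SODA 2020*. arXiv:1807.07189.

[7] Penny Haxell. A condition for matchability in hypergraphs. *Graphs Combin.*, 11:245–248, 1995.

[8] Penny Haxell. A note on vertex list colouring. *Combin. Probab. Comput.*, 10:345–347, 2001.

[9] Penny Haxell and Tibor Szabó. Improved integrality gap in max-min allocation: or topology at the North Pole. In *SODA 2023*. arXiv:2202.01143.

[10] Klaus Jansen and Lars Rohwedder. On the configuration-LP of the restricted assignment problem. In *SODA 2017*, pages 2670–2678.

[11] Klaus Jansen and Lars Rohwedder. A quasi-polynomial approximation for the restricted assignment problem. In *IPCO 2017*, pages 305–316. arXiv:1701.07208.

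[12] Klaus Jansen and Lars Rohwedder. Compact LP relaxations for allocation problems. In *SOSA 2018*, OASIcs, article 11. doi:10.4230/OASIcs.SOSA.2018.11.

[13] Klaus Jansen and Lars Rohwedder. A note on the integrality gap of the configuration LP for restricted Santa Claus. *Inf. Process. Lett.*, 2020. arXiv:1807.03626.

[14] Jan Karel Lenstra, David B. Shmoys, and Éva Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46:259–271, 1990.

[15] Ola Svensson. Santa Claus schedules jobs on unrelated machines. *SIAM J. Comput.*, 41(5):1318–1341, 2012.
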